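\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[paper=a4paper,margin=2.5cm]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PI}{\mathrm{PI}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Spectral Condition for Cutoff: Poincar\'e Inequalities out of Equilibrium in High-Temperature Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an Ising model on $\{\pm1\}^n$ with any external field and a positive semidefinite interaction matrix of operator norm at most $\rho<1$. Eldan, Koehler and Zeitouni showed that its Gibbs measure satisfies a Poincar\'e inequality with constant $1-\rho$. We prove the same inequality, with the same constant, for the law of the continuous time Glauber dynamics at every time and from every starting configuration. For fixed $\rho$, it follows that all such models exhibit cutoff with a bounded window. We also show that the largest mixing time in this class is $\max\{1,\frac{1}{2(1-\rho)}\}\log n+O(1)$. The proofs track the Dirichlet form of the evolving law along the dynamics.
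\end{abstract}

\section{Introduction}

This paper concerns the approach to equilibrium in Ising models with general interactions. Given a symmetric matrix $J$ and an external field $h\in\RR^n$, let
\begin{equation}\label{eq:ising}
\nu(x)=\frac1Z\exp\Big(\frac12\langle x,Jx\rangle+\langle h,x\rangle\Big),\qquad x\in\{\pm1\}^n .
\end{equation}
In the \emph{Glauber dynamics}, each spin $x_i$ is redrawn at rate one from its conditional law under $\nu$ given the other spins $x_{\sim i}$. We write $P_t$ for the transition kernel and $\tmix(\epsilon)$ for the first time at which $\max_x\|P_t(x,\cdot)-\nu\|_{TV}\le\epsilon$. Every probability measure $\mu$ on the hypercube has its own Glauber Dirichlet form,
\begin{equation}\label{eq:form}
\cE_\mu(\varphi,\varphi)=\sum_{i=1}^n\EE_\mu\Var_\mu(\varphi\mid x_{\sim i}).
\end{equation}

Adding a multiple of the identity to $J$ does not change $\nu$, so we may take $J\succeq0$. Bauerschmidt and Bodineau \cite{BB} identified $\|J\|_{OP}<1$ as a high temperature condition which, unlike Dobrushin's, benefits from cancellations between couplings of opposite sign. Under this \emph{spectral condition}, Eldan, Koehler and Zeitouni \cite{EKZ} proved that
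\begin{equation}\label{eq:ekz}
(1-\|J\|_{OP})\Var_\nu(\varphi)\le\cE_\nu(\varphi,\varphi).
\end{equation}
This gives a spectral gap for the Sherrington--Kirkpatrick (SK) model at inverse temperature $\beta<1/4$.

Inequality \eqref{eq:ekz} has since been improved in two directions. It was upgraded to an entropy inequality in \cite{AJKPV,CE}, which bounds the mixing time by a multiple of $(1-\|J\|_{OP})^{-1}\log n$. Its hypothesis was also relaxed. For the SK model the range was extended to $\beta\approx0.295$ in \cite{AKV}, to $\beta<1/2$ by Wang \cite{Wang}, and slightly past $1/2$ in \cite{BLO}. According to \cite[Remark 1.4]{Wang}, Guo and Zhang obtained the gap $1-\lambda_{\max}((\tanh J_{ij})_{i\ne j})$. For the Gaussian SK model in zero field, a gap is now known for all $\beta<1$ \cite{OAgap}.

All of these are inequalities for the equilibrium measure. By themselves they do not show that convergence is abrupt. Recall that a sequence of chains has \emph{cutoff} if $\tmix(\epsilon)/\tmix(1-\epsilon)\to1$ for every fixed $\epsilon\in(0,1)$. Cutoff is known for particular high temperature models, among them the Curie--Weiss model \cite{LLP,DLP} and the zero-field Gaussian SK model \cite{OAcut}. On general graphs of maximal degree $d$, Lubetzky and Sly \cite{LS} proved it for ferromagnets with $\beta$ below a small multiple of $1/d$; see \cite{PS1} for an approach through curvature. Pedrotti and Salez \cite{PS2} recently showed that the width of the mixing window is controlled by a Poincar\'e inequality for the laws $P_t(x,\cdot)$. These laws are in general not Ising measures, so \eqref{eq:ekz} does not apply to them.

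Our main result is that \eqref{eq:ekz} holds along the entire trajectory, with no change in the hypothesis or the constant. If $0\preceq J\prec\Id$, then for every field, every starting point $x$ and every $t\ge0$,
\begin{equation}\label{eq:main}
(1-\|J\|_{OP})\Var_{P_t(x,\cdot)}(\varphi)\le\cE_{P_t(x,\cdot)}(\varphi,\varphi).
\end{equation}
Inequality \eqref{eq:ekz} is the limit $t\to\infty$. For fixed $\rho<1$, we deduce that every sequence of models with $0\preceq J\preceq\rho\,\Id$ and $n\to\infty$ has cutoff, with a window $O(1/(1-\rho))$. Nothing is assumed about degrees, signs or fields. The same method gives the worst mixing time in this class up to an additive constant:
\begin{equation}\label{eq:worst}
\sup_{0\preceq J\preceq\rho\,\Id,\ h\in\RR^n}\tmix(\epsilon)=\max\Big\{1,\frac1{2(1-\rho)}\Big\}\log n+O_{\rho,\epsilon}(1).
\end{equation}
To this accuracy, the Curie--Weiss model is the slowest when $\rho\ge1/2$, and a strongly biased product measure is the slowest when $\rho\le1/2$. These results strengthen the conclusion of \cite{EKZ}; we do not claim a larger range of parameters for the equilibrium gap.

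We use the semigroup interpolation of Bakry and \'Emery \cite{BGL}, but no pointwise curvature bound. Instead we differentiate the form \eqref{eq:form} of the \emph{current} law. Dirichlet forms of evolving measures appear in \cite{EKZ}, along stochastic localization, and in the theory of entropic curvature \cite{EM,EF}, where they are built from the logarithmic mean. The advantage of \eqref{eq:form} is that a conditional variance is the value of a least squares problem. The time derivative of the minimizer therefore drops out, and the remaining terms can be estimated with no information about the current law.

Section \ref{sec:poincare} proves \eqref{eq:main}, as part of Theorem \ref{thm:main}. Section \ref{sec:mixing} treats cutoff and \eqref{eq:worst}. The latter relies on a contraction theorem for the Dirichlet form, proved in Section \ref{sec:contraction}. Section \ref{sec:examples} contains examples, including cutoff for the SK model in arbitrary fields when $\beta<0.466$. Appendix \ref{app:discrete} passes to discrete time.

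\section{Poincar\'e Inequality out of Equilibrium}\label{sec:poincare}

For a function $F$ on the hypercube, write $F=\overline F^{\,i}+x_i\partial_iF$, where neither $\overline F^{\,i}$ nor $\partial_iF$ depends on $x_i$. Put
\[
m_i=\tanh\Big(h_i+\sum_{j\ne i}J_{ij}x_j\Big),\qquad v_i=1-m_i^2,\qquad r_i=1-x_im_i .
\]
The generator of $P_t$ and its carr\'e du champ are
\[
\cL F=\sum_i(m_i-x_i)\partial_iF,\qquad \Gamma(F)=\tfrac12\cL(F^2)-F\cL F=\sum_ir_i(\partial_iF)^2 .
\]
We say that $\mu$ satisfies $\PI(\gamma)$ if $\gamma\Var_\mu(\varphi)\le\cE_\mu(\varphi,\varphi)$ for all $\varphi$. By the Efron--Stein inequality, product measures, including point masses, satisfy $\PI(1)$. We also have
\[
\cE_\mu(\varphi,\varphi)=\sum_{\{x,y\}}\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)}(\varphi(x)-\varphi(y))^2,
\]
where the sum is over the edges of the hypercube and $0/0=0$. Hence $\cE_\mu$ is continuous in $\mu$, and $\PI(\gamma)$ passes to limits.

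\begin{theorem}\label{thm:main}
Let $\nu$ be as in \eqref{eq:ising} with $0\preceq J\prec\Id$, and let $0<\gamma\le1-\|J\|_{OP}$. If a probability measure $\mu$ satisfies $\PI(\gamma)$, then so does $\mu P_t$ for every $t\ge0$. In particular, \eqref{eq:main} holds for all $x$, $t$ and $\varphi$, and $\nu$ satisfies $\PI(1-\|J\|_{OP})$.
\end{theorem}

\begin{proof}
Fix $\mu$, $\varphi$ and $t>0$. For $0\le s\le t$ define
\begin{equation}\label{eq:interp}
\mu_s=\mu P_s,\qquad u_s=P_{t-s}\varphi,\qquad \Phi(s)=\Var_{\mu_s}(u_s),\qquad Q(s)=\cE_{\mu_s}(u_s,u_s).
\end{equation}
Both $\Phi$ and $Q$ are continuous on $[0,t]$. They are smooth for $s>0$, since $\mu_s$ then has full support. We usually omit $s$ and write $\EE$ for $\EE_{\mu_s}$. Set
\[
b_i=\EE[x_i\mid x_{\sim i}],\qquad w_i=1-b_i^2,\qquad g_i=\partial_iu .
\]
None of $b_i,w_i,g_i,m_i,v_i$ depends on $x_i$, and $Q=\sum_i\EE[w_ig_i^2]$.

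If $F$ depends smoothly on $s$, with derivative $\dot F$, then
\begin{equation}\label{eq:diff}
\frac12\frac d{ds}\EE[F^2]=\EE\big[\Gamma(F)+F(\dot F+\cL F)\big].
\end{equation}
Since $\dot u+\cL u=0$ and $\EE u$ is constant,
\begin{equation}\label{eq:phi}
\frac12\Phi'=\EE\Gamma(u)=\sum_i\EE[(1-b_im_i)g_i^2],\qquad 1-b_im_i=\frac{w_i+v_i}2+\frac{(b_i-m_i)^2}2 .
\end{equation}
In particular,
\begin{equation}\label{eq:phiQ}
\Phi'\ge\sum_i\EE[(w_i+v_i)g_i^2]\ge Q .
\end{equation}
The key estimate is the following. It is proved in the next two subsections.

\begin{lemma}\label{lem:key}
If $0\preceq J\preceq\rho\,\Id$ with $\rho<1$, then $Q'\ge(1-\rho)\Phi'$ on $(0,t)$, for every $\mu$ and $\varphi$.
\end{lemma}

Take $\rho=\|J\|_{OP}$. As $\Phi'\ge0$, the lemma shows that $Q-\gamma\Phi$ is nondecreasing. It is nonnegative at $s=0$ because $\mu$ satisfies $\PI(\gamma)$. Its nonnegativity at $s=t$ is the required inequality for $\mu P_t$. The last assertions follow by taking $\mu$ to be a point mass and letting $t\to\infty$.
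\end{proof}

\begin{remark}
The property $\PI(\gamma)$ does not refer to $J$ or $h$. It therefore survives any piecewise constant schedule of fields and of interactions with $0\preceq J\preceq(1-\gamma)\Id$, such as an annealing schedule.
\end{remark}

\subsection{The derivative of the Dirichlet form}

In this subsection $J$ is any symmetric matrix. For $i\ne j$ define
\[
A_{ij}=\partial_im_j,\qquad T_{ij}=A_{ij}/\overline{v_j}^{\,i},\qquad S_{ij}=\tfrac12\sinh(2|J_{ij}|).
\]
These do not depend on $x_i$. Write $m_j=\tanh(a+J_{ij}x_i)$, and let $\sigma_\pm=1/\cosh(a\pm J_{ij})$ be the values of $\sqrt{v_j}$ at $x_i=\pm1$. Then
\begin{equation}\label{eq:A}
A_{ij}=\tfrac12\sinh(2J_{ij})\,\sigma_+\sigma_-,\qquad T_{ij}=\frac{\sinh(2J_{ij})}{2\cosh(\log(\sigma_+/\sigma_-))}.
\end{equation}
Since $|\log(\sigma_+/\sigma_-)|\le2|J_{ij}|$, the number $T_{ij}$ lies between $\frac12\tanh(2J_{ij})$ and $\frac12\sinh(2J_{ij})$. For $0\le y\le1$ we have $y-\tanh y\le y^3/3$ and $\sinh y-y\le(\sinh1-1)y^3$. Thus, when $|J_{ij}|\le1/2$,
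\begin{equation}\label{eq:T}
|T_{ij}|\le S_{ij}\le\sinh(1)|J_{ij}|,\qquad S_{ij}-|J_{ij}|\le\tfrac34|J_{ij}|^3,\qquad |T_{ij}-J_{ij}|\le\tfrac43|J_{ij}|^3 .
\end{equation}

\begin{lemma}\label{lem:derivative}
Let $p_i=(1-x_ib_i)g_i$ and $q_i=v_ig_i$. Then
\[
\tfrac12Q'\ge\tfrac12\Phi'-\cB,\qquad\text{where}\quad \cB=\sum_{i\ne j}\EE\Big[T_{ij}p_iq_j+\frac8{27}T_{ij}^2p_i^2\Big].
\]
\end{lemma}

Sums over $i\ne j$ run over ordered pairs. When $\mu=\nu$, the vectors $p$ and $q$ reduce to vectors used in the equilibrium computations of \cite{BLO} and \cite{Wang}, respectively.

\begin{proof}
Fix $i$. For any function $F$,
\begin{equation}\label{eq:cond}
\EE[(x_i-b_i)F\mid x_{\sim i}]=w_i\,\partial_iF,\qquad \EE[(1-x_ib_i)F\mid x_{\sim i}]=w_i\,\overline F^{\,i}.
\end{equation}
Let $f=\EE[u\mid x_{\sim i}]$ and $U=u-f=(x_i-b_i)g_i$. The $i$th term of $Q$ is $Q_i=\EE[U^2]$. We have $\dot U+\cL U=-\dot f-\cL f$. Since $f$ does not depend on $x_i$,
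\[
\partial_i\dot f=0,\qquad \partial_i\cL f=\sum_{j:j\ne i}A_{ij}\partial_jf .
\]
Now \eqref{eq:diff} and the two identities in \eqref{eq:cond} give
\[
\tfrac12Q_i'=\EE\Gamma(U)-\sum_{j:j\ne i}\EE[w_ig_iA_{ij}\partial_jf]=\EE\Gamma(U)-\sum_{j:j\ne i}\EE[T_{ij}p_iv_j\partial_jf].
\]
Substituting $\partial_iU=g_i$ and $\partial_jf=g_j-\partial_jU$, we get
\[
\tfrac12Q_i'=\EE[r_ig_i^2]+\sum_{j:j\ne i}\EE\big[r_j(\partial_jU)^2+T_{ij}p_iv_j\partial_jU-T_{ij}p_iq_j\big].
\]
The first two terms in the last bracket add up to at least $-T_{ij}^2p_i^2v_j^2/(4r_j)$. With $y=x_jm_j\in(-1,1)$,
\begin{equation}\label{eq:3227}
v_j^2/r_j=(1-y)(1+y)^2\le32/27 .
\end{equation}
Summing over $i$ and using \eqref{eq:phi} completes the proof.
\end{proof}

\subsection{Using the spectral condition}

Besides its main term, $\cB$ contains errors of second and third order in the couplings, and these need not be small. They are compensated by the diagonal of $J$. Indeed, $0\preceq J\preceq\rho\,\Id$ implies $J^2\preceq\rho J$, and so
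\begin{equation}\label{eq:rows}
K_i:=\sum_{j:j\ne i}J_{ij}^2\le d_i(\rho-d_i)\le\rho^2/4,\qquad\text{where } d_i:=J_{ii}.
\end{equation}
In particular $|J_{ij}|\le\rho/2$ for $i\ne j$. Positivity also gives $4\langle\xi,J\eta\rangle\le\langle\xi+\eta,J(\xi+\eta)\rangle$ for all $\xi,\eta\in\RR^n$. Hence
\begin{equation}\label{eq:polar}
\sum_{i\ne j}J_{ij}\xi_i\eta_j\le\sum_i\Big(\frac\rho4(\xi_i+\eta_i)^2-d_i\xi_i\eta_i\Big).
\end{equation}

\begin{lemma}\label{lem:B}
Let $0\preceq J\preceq\rho\,\Id$ with $\rho<1$, and let $\frac\rho4+\frac3{20}\rho^2\le a\le\frac\rho2$. Then
\[
\cB\le\sum_i\EE\big[(aw_i+(\rho-a)v_i)g_i^2\big].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:T} and $\frac8{27}\sinh^2(1)<0.41$,
\[
T_{ij}p_iq_j+\tfrac8{27}T_{ij}^2p_i^2\le J_{ij}p_iq_j+\tfrac43|J_{ij}|^3\big(\tfrac14p_i^2+q_j^2\big)+0.41J_{ij}^2p_i^2 .
\]
Sum this using \eqref{eq:polar} and $\sum_{j:j\ne i}|J_{ij}|^3\le K_i^{3/2}$. Given $x_{\sim i}$, the conditional means of $p_i^2$ and $p_iq_i$ are $w_ig_i^2$ and $w_iv_ig_i^2$, while $q_i^2\le v_ig_i^2$. It follows that $\cB\le\sum_i\EE[H_i(w_i,v_i)g_i^2]$, where
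\begin{gather*}
H_i(w,v)=\Big(\frac\rho4+\alpha_i\Big)w+\Big(\frac\rho2-d_i\Big)wv+\Big(\frac\rho4+\alpha_i'\Big)v,\\
\alpha_i=0.41K_i+\tfrac13K_i^{3/2},\qquad \alpha_i'=\tfrac43K_i^{3/2}.
\end{gather*}
We claim that $H_i(w,v)\le aw+(\rho-a)v$ on $[0,1]^2$. Both sides are affine in each variable and vanish at the origin, so it suffices to check the other three corners, using \eqref{eq:rows}.

At $(1,0)$ the claim follows from $\alpha_i\le\frac35K_i\le\frac3{20}\rho^2$. At $(0,1)$ it follows from $\alpha_i'\le\rho^3/6\le\rho/4$. At $(1,1)$ we need $\alpha_i+\alpha_i'\le d_i$. Since $K_i\le d_i(1-d_i)$ and $d_i(1-d_i)^3\le27/256<1/9$,
\[
\alpha_i+\alpha_i'\le d_i\Big(0.41+\tfrac53\sqrt{d_i(1-d_i)^3}\Big)\le\big(0.41+\tfrac59\big)d_i\le d_i. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Lemma \ref{lem:B} with $a=\rho/2$ and \eqref{eq:phiQ} give $\cB\le\frac\rho2\Phi'$. Now apply Lemma \ref{lem:derivative}.
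\end{proof}

\section{Consequences for cutoff and mixing time}\label{sec:mixing}

Write $\Delta_x(t)=\|P_t(x,\cdot)-\nu\|_{TV}$. The principle that a Poincar\'e inequality along the trajectory bounds the mixing window is due to Pedrotti and Salez \cite{PS2}. We include a short derivation for our setting. To obtain cutoff we also need the mixing time to diverge, whatever the degrees and fields.

\begin{theorem}\label{thm:cutoff}
Let $0\preceq J\prec\Id$, $h\in\RR^n$ and $\delta=1-\|J\|_{OP}$. For $0<\epsilon\le1/2$,
\[
\tmix(\epsilon)-\tmix(1-\epsilon)\le\frac3\delta\log\frac1\epsilon,\qquad \tmix(1-\epsilon)\ge\frac13\log n-\log\frac6{\epsilon\sqrt\delta}.
\]
Consequently, every sequence of such models with $\delta\log n\to\infty$ has cutoff.
\end{theorem}

\begin{proof}
If $\mu$ satisfies $\PI(\delta)$, then \eqref{eq:phiQ} and Theorem \ref{thm:main} give $\Phi'\ge Q\ge\delta\Phi$ in \eqref{eq:interp}. Thus, for any event $E$ and any $s\ge0$, the function $F=P_s\mathbf 1_E$ satisfies $\Var_\mu(F)\le e^{-\delta s}/4$. This applies both to $\mu=P_t(x,\cdot)$ and to $\nu$. Their pointwise minimum $\omega$ has mass $1-\Delta_x(t)$, so
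\[
\sqrt{1-\Delta_x(t)}\;|\EE_\mu F-\EE_\nu F|\le\|F-\EE_\mu F\|_{L^2(\omega)}+\|F-\EE_\nu F\|_{L^2(\omega)}\le e^{-\delta s/2}.
\]
Maximizing over $E$ gives $\Delta_x(t+s)\sqrt{1-\Delta_x(t)}\le e^{-\delta s/2}$. The first bound follows by taking $t=\tmix(1-\epsilon)$.

For the second bound, define $t$ by $e^t=\epsilon\sqrt\delta\,n^{1/3}/6$. We may assume $t\ge0$, and we must find $x$ with $\Delta_x(t)>1-\epsilon$. Let $\Sigma=\sum_i\Var_\nu(x_i)$.

Suppose first that $\Sigma\ge n^{2/3}$. Since $\cE_\nu(x_i,x_i)\le\Var_\nu(x_i)$, the spectral theorem and Jensen's inequality give $\Var_\nu(P_tx_i)\ge e^{-2t}\Var_\nu(x_i)$. Summing over $i$, we find $x$ such that the difference $\xi$ between the barycenters of $P_t(x,\cdot)$ and $\nu$ satisfies $|\xi|^2\ge e^{-2t}\Sigma$. The means of $\langle\xi,\cdot\rangle$ under these two measures differ by $|\xi|^2$. By Theorem \ref{thm:main}, both variances are at most $|\xi|^2/\delta$. Chebyshev's inequality gives
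\[
1-\Delta_x(t)\le\frac8{\delta|\xi|^2}\le\frac{8\epsilon^2}{36}<\epsilon .
\]

Suppose next that $\Sigma<n^{2/3}$. Start from the configuration $x$ in which each spin takes its less likely value under $\nu$, and let $N$ count the coordinates that agree with $x$. Then $\EE_\nu N\le\Sigma/2$. Under $P_t(x,\cdot)$, the count $N$ is at least the number of sites not yet updated, which is binomial with parameters $n$ and $e^{-t}$. Applying the inequalities of Markov and Chebyshev to the event $\{N\ge ne^{-t}/2\}$, we get
\[
1-\Delta_x(t)\le(\Sigma+4)e^t/n\le5e^tn^{-1/3}<\epsilon. \qedhere
\]
\end{proof}

The next theorem locates the latest possible cutoff time.

\begin{theorem}\label{thm:worst}
Let $0\preceq J\preceq\rho\,\Id$ with $\rho<1$, let $h\in\RR^n$, and put $\kappa=\min\{1,2(1-\rho)\}$. If $x$ and $y$ differ in $k$ coordinates, then
\[
\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}^2\le5ke^{-\kappa t}.
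\]
Hence $\tmix(\epsilon)\le\kappa^{-1}\log(5n/\epsilon^2)$. Moreover, \eqref{eq:worst} holds for all fixed $\rho\in[0,1)$ and $\epsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Let $\mu$ be a product measure and take $\varphi=\mathbf 1_E$ in \eqref{eq:interp}. Then $Q(0)\ge\Phi(0)$. Theorem \ref{thm:contraction} below gives $Q(s)\ge\frac12e^{\kappa s}Q(0)$. By \eqref{eq:phiQ} and $\kappa\le1$,
\[
\frac14\ge\Phi(t)\ge\Phi(0)\Big(1+\frac{e^{\kappa t}-1}{2\kappa}\Big)\ge\frac12e^{\kappa t}\Phi(0).
\]
So $F=P_t\mathbf 1_E$ has variance at most $e^{-\kappa t}/2$ under every product measure.

Let $\mu^\theta$ be the product measure whose $i$th coordinate is $y_i$ with probability $\theta$ and $x_i$ otherwise. The score $\frac d{d\theta}\log\mu^\theta$ has mean zero and variance $k/(\theta(1-\theta))$. By Cauchy--Schwarz,
\[
|F(y)-F(x)|\le\int_0^1\Big|\frac d{d\theta}\EE_{\mu^\theta}F\Big|\,d\theta\le\sqrt{\frac{ke^{-\kappa t}}2}\int_0^1\frac{d\theta}{\sqrt{\theta(1-\theta)}}.
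\]
The last integral equals $\pi$, and $\pi^2/2<5$. This proves the first bound, and averaging $y$ over $\nu$ proves the second. The lower bound in \eqref{eq:worst} is supplied by the first two examples of Section \ref{sec:examples}.
\end{proof}

For fixed $\rho$, Appendix \ref{app:discrete} shows that the discrete time dynamics has cutoff with window $O(n)$, and that its worst mixing time is $\kappa^{-1}n\log n+O(n)$.

\section{A contraction theorem for the Dirichlet form}\label{sec:contraction}

Lemma \ref{lem:key} and \eqref{eq:phiQ} show that $Q$ grows at rate at least $1-\rho$. Theorem \ref{thm:worst} needs the following better rate.

\begin{theorem}\label{thm:contraction}
Let $J$, $h$, $\rho$ and $\kappa$ be as in Theorem \ref{thm:worst}. For every probability measure $\mu$, every function $\varphi$ and every $t\ge0$,
\[
\cE_\mu(P_t\varphi,P_t\varphi)\le2e^{-\kappa t}\,\cE_{\mu P_t}(\varphi,\varphi).
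\]
\end{theorem}

\begin{proof}
We keep the notation of Section \ref{sec:poincare}. Since $\kappa=1$ for all $\rho\le1/2$, we may assume $\rho\ge1/2$.

If $\rho\ge4/5$, then $a=\rho-\frac12$ is allowed in Lemma \ref{lem:B}. Together with Lemma \ref{lem:derivative} and \eqref{eq:phiQ}, this gives $Q'\ge2(1-\rho)Q$, which suffices.

Now let $1/2\le\rho\le4/5$. We give more weight to strongly biased spins. Set
\[
z_i=\frac{2w_i}{1+w_i}g_i,\qquad \widetilde Q_i=\EE[z_ig_i],\qquad \widetilde Q=\sum_i\widetilde Q_i .
\]
Since $Q\le\widetilde Q\le2Q$, it is enough to prove that $\widetilde Q'\ge2(1-\rho)\widetilde Q$ on $(0,t)$.

\medskip\noindent\emph{Step 1: the derivative.}
Fix $i$ and define
\[
\psi=z_i/2,\qquad U=\frac{(x_i-b_i)g_i}{1+w_i},\qquad f=u-U-x_i\psi .
\]
Then $f$ and $\psi$ do not depend on $x_i$, and $\widetilde Q_i=2\EE[U^2+\psi^2]$. By \eqref{eq:cond}, $\EE[UF]=\EE[\psi\,\partial_iF]$ for every $F$. Direct computation gives
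\[
\partial_i\cL(f+x_i\psi)=-\psi+\cL\psi+\sum_{j:j\ne i}A_{ij}(\partial_jf-x_i\partial_j\psi).
\]
Apply \eqref{eq:diff} to $U$ and to $\psi$, using $\dot U+\cL U=-\dot f-x_i\dot\psi-\cL(f+x_i\psi)$. The terms containing $\dot\psi$ or $\cL\psi$ cancel. Since $\partial_iU=z_i/(2w_i)$, conditioning on $x_{\sim i}$ leaves
\begin{equation}\label{eq:step1}
\tfrac12\widetilde Q_i'=\EE\Big[\Big(\frac{1-b_im_i}{2w_i^2}+\frac12\Big)z_i^2\Big]+\sum_{j:j\ne i}R_{ij},
\end{equation}
where
\[
R_{ij}=\EE\big[2r_j(\partial_jU)^2+2r_j(\partial_j\psi)^2-z_iA_{ij}(\partial_jf-b_i\partial_j\psi)\big].
\]

\medskip\noindent\emph{Step 2: one pair of sites.}
We claim that
\begin{equation}\label{eq:step2}
R_{ij}\ge-\EE\Big[J_{ij}z_iq_j+J_{ij}^2\big(\tfrac34+2b_i^2\big)z_i^2+\tfrac12J_{ij}^2v_jg_j^2\Big].
\end{equation}
This is clear if $J_{ij}=0$, so assume otherwise and write $b=b_i$. Given $x_{\sim i}$, we may generate $x_i$ in one of two ways. With probability $1-|b|$, it is a fair sign, and we set $\lambda=T_{ij}v_j$. With probability $|b|$, it is the sign of $b$, and we set $\lambda=A_{ij}$. By the definition of $T_{ij}$, we have $\EE[\lambda\mid x_{\sim i}]=A_{ij}$. The factor multiplying $A_{ij}$ in $R_{ij}$ does not depend on $x_i$, so we may replace $A_{ij}$ by $\lambda$. Next substitute
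\[
\partial_jf-b\,\partial_j\psi=g_j-\partial_jU-(x_i+b)\partial_j\psi
\]
and complete the two squares. This gives
\[
R_{ij}\ge-\EE\Big[z_i\lambda g_j+\frac{z_i^2\lambda^2}{8r_j}\big(1+(x_i+b)^2\big)\Big]\ge-\EE\Big[J_{ij}z_iq_j+\tfrac12J_{ij}^2v_jg_j^2+J_{ij}^2z_i^2\,\Xi\Big],
\]
where the second step is the arithmetic--geometric mean inequality and
\[
\Xi=\frac{(\lambda-J_{ij}v_j)^2}{2J_{ij}^4v_j}+\frac{\lambda^2}{8J_{ij}^2r_j}\big(1+(x_i+b)^2\big).
\]
We bound the conditional mean of $\Xi$ in each case. Recall that $|J_{ij}|\le2/5$. As $\sinh(0.8)/0.8<1.111$, we have $S_{ij}^2\le\frac54J_{ij}^2$.

In the first case, \eqref{eq:T} and \eqref{eq:3227} give $|\lambda-J_{ij}v_j|\le\frac8{15}J_{ij}^2\sqrt{v_j}$ and $\lambda^2/r_j\le\frac32J_{ij}^2$. The conditional mean of $\Xi$ is therefore at most
\[
\tfrac12\big(\tfrac8{15}\big)^2+\tfrac3{16}(2+b^2)\le0.52+0.19b^2 .
\]
In the second case we use \eqref{eq:A}. The function $1/\cosh$ is $\frac12$-Lipschitz, so $|\sigma_+-\sigma_-|\le|J_{ij}|$. Hence
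\[
|\lambda-J_{ij}v_j|\le(S_{ij}-|J_{ij}|+J_{ij}^2)\sqrt{v_j}\le1.3J_{ij}^2\sqrt{v_j},\qquad \lambda^2/r_j\le S_{ij}^2v_j/r_j\le\tfrac52J_{ij}^2 .
\]
In this case
\[
\Xi\le\tfrac12(1.3)^2+\tfrac5{16}(2+2|b|+b^2)\le1.47+0.63|b|+0.32b^2 .
\]
Averaging the two cases with weights $1-|b|$ and $|b|$ gives
\[
\EE[\Xi\mid x_{\sim i}]\le0.52+0.95|b|+b^2\le\tfrac34+2b^2,
\]
because $0.95|b|\le0.23+b^2$. This proves \eqref{eq:step2}.

\medskip\noindent\emph{Step 3: summation.}
We drop the index $i$ from quantities attached to a single site. With $y=b^2/(2w)$, we have
\[
g=(1+y)z=\tfrac12\Big(\frac1w+1\Big)z,\qquad (z+q)^2\le\frac{z^2}2\Big(\frac{(w+v)^2}{w^2}+(1+v)^2\Big),
\]
the latter by convexity of the square. Also $|w-v|\le2|b-m|$, so \eqref{eq:phi} gives $1-bm\ge\frac{w+v}2+\frac{(w-v)^2}8$. Combine these bounds with \eqref{eq:step1}, \eqref{eq:step2}, and \eqref{eq:polar} for the vectors $z$ and $q$. The result is
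\[
\tfrac12\widetilde Q'-(1-\rho)\widetilde Q\ge\sum_i\EE[G_iz_i^2],
\]
where
\begin{align*}
G={}&\frac1{2w^2}\Big(\big(\rho-\tfrac12\big)w+\frac v2+\frac{(w-v)^2}8-\frac\rho4(w+v)^2\Big)+\frac\rho2\Big(1-\frac{(1+v)^2}4\Big)\\
&+d\,v(1+y)-K\big(\tfrac34+2b^2\big)-\frac K2v(1+y)^2 .
\end{align*}
Since $\rho\ge1/2$, this is a concave function of $v$ for fixed $b$. It remains to show that it is nonnegative at $v=1$ and at $v=0$.

At $v=1$, the first line equals $\frac y2+(\frac54-\frac\rho2)y^2$. Using $b^2\le2y$, we get
\[
G\ge\big(d-\tfrac54K\big)+\big(\tfrac12+d-5K\big)y+\big(\tfrac54-\tfrac\rho2-\tfrac K2\big)y^2 .
\]
By \eqref{eq:rows}, $K\le d(\frac45-d)$, so the first and last coefficients are nonnegative. The middle one is at least $5d^2-3d+\frac12>0$.

At $v=0$, the bounds $1/w\ge1+b^2$ and $K\le\rho^2/4$ give
\[
G\ge\tfrac12\big(\rho-\tfrac12\big)\big(\tfrac34+b^2\big)+\frac{3\rho}8-\frac{\rho^2}4\big(\tfrac34+2b^2\big).
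\]
The right side is concave in $\rho$ and affine in $b^2$. Its values at $b^2=0,1$ are $9/64$ and $1/64$ when $\rho=1/2$, and $0.2925$ and $0.1225$ when $\rho=4/5$. Hence it is positive throughout.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Biased product measures.}
Let $J=0$ and $h_i=\log n$. The all-plus configuration has $\nu$-probability at least $1-1/n$. Starting from all-minus, its probability at time $t$ is at most $(1-e^{-t})^n\le\exp(-ne^{-t})$. Thus $\tmix(\epsilon)\ge\log n-O_\epsilon(1)$, which is the lower bound in \eqref{eq:worst} for $\rho\le1/2$.

\paragraph{Curie--Weiss model.}
Let every entry of $J$ equal $\rho/n$ and let $h=0$, so that $\|J\|_{OP}=\rho$. For fixed $\rho<1$ and $\epsilon\in(0,1)$, Levin, Luczak and Peres \cite[Theorem 1]{LLP} proved that the discrete time $\epsilon$-mixing time is $\frac{n\log n}{2(1-\rho)}+O(n)$. By Appendix \ref{app:discrete}, $\tmix(\epsilon)=\frac{\log n}{2(1-\rho)}+O(1)$. This is the lower bound in \eqref{eq:worst} for $\rho\ge1/2$. The continuous time spectral gap of this model tends to $1-\rho$ \cite{DLP}, so the constant in \eqref{eq:main} is the best possible function of $\|J\|_{OP}$.

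\paragraph{Sherrington--Kirkpatrick model in arbitrary fields.}
Here $J$ has zero diagonal and independent entries $J_{ij}\sim\mathcal N(0,\beta^2/n)$ above it. Shifting the diagonal, we can apply all our theorems with high probability when $\beta<1/4$. Lemma \ref{lem:derivative} gives more. For any symmetric $J$ with zero diagonal and entries at most $1/2$ in absolute value, put
\[
\Lambda=\|J\|_{OP}+\frac43\max_i\sum_j|J_{ij}|^3,\qquad \ell=\frac8{27}\max_i\sum_{j:j\ne i}S_{ij}^2,\qquad \varrho=\ell+\sqrt{\ell^2+\Lambda^2}.
\]
By \eqref{eq:T} and the Schur test, the matrix $(T_{ij})_{i\ne j}$ has norm at most $\Lambda$ at every configuration. Therefore
\[
\cB\le\EE\big[\Lambda|p||q|+\ell|p|^2\big]\le\frac\varrho2\,\EE\big[|p|^2+|q|^2\big]\le\frac\varrho2\Phi',
\]
and so $Q'\ge(1-\varrho)\Phi'$. The proofs of Theorems \ref{thm:main} and \ref{thm:cutoff} use the assumption on $J$ only through this inequality. They therefore hold with $1-\varrho$ in place of $1-\|J\|_{OP}$ whenever $\varrho<1$, that is, whenever $\Lambda^2+2\ell<1$.

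In the SK model, $\|J\|_{OP}\to2\beta$ in probability \cite{AGZ}. Standard tail bounds give $\max_{i,j}|J_{ij}|\to0$ and $\max_i\sum_jJ_{ij}^2\to\beta^2$. Hence $\Lambda^2+2\ell\to\frac{124}{27}\beta^2$. For fixed $\beta<\sqrt{27/124}=0.4666\ldots$, the continuous time dynamics thus has cutoff with a bounded window, with probability tending to one and simultaneously for all fields $h$. This range is smaller than the range $\beta<1/2$ for rapid mixing in \cite{Wang}. The cutoff theorem of \cite{OAcut} covers all $\beta<1$, but for $h=0$.

\appendix
\section{Discrete time}\label{app:discrete}

Let $M=\Id+\cL/n$ be the kernel of the discrete time dynamics, and let $D_x(k)=\|M^k(x,\cdot)-\nu\|_{TV}$. Comparisons of the following kind are known for lazy chains \cite{CSC}. We give a direct proof based on the fact that $M$, being an average of orthogonal projections in $L^2(\nu)$, has spectrum in $[0,1]$.

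\begin{lemma}
For all positive integers $\tau$ and $l$,
\[
\Delta_x\Big(\frac{\tau+l}n\Big)\le D_x(\tau)+\frac{\tau+l}{l^2},\qquad D_x(\tau+2l)\le\Delta_x\Big(\frac\tau n\Big)+\frac\tau{l^2}+\frac{5\tau^{3/4}}l .
\]
\end{lemma}

\begin{proof}
The first bound follows from the monotonicity of $D_x$ and Chebyshev's inequality for the Poisson number of updates.

For the second, let $\pi_k$ be the Poisson weights with mean $\tau$, and let $f_k$ be the density of $M^k(x,\cdot)$ with respect to $\nu$. Then $f=\sum_k\pi_kf_k$ is the density of $P_{\tau/n}(x,\cdot)$. Put $\hat f_k=f_k/\max(f,1)$. We have $\hat f_k\le1/\pi_k$ and $\EE_\nu\hat f_k\le1$, so $\|\hat f_k\|_{L^2(\nu)}\le\pi_k^{-1/2}$. Define
\[
F_1=\sum_{|k-\tau|\le l}\pi_kM^{2l+\tau-k}\hat f_k,\qquad F_2=\sum_{|k-\tau|\le l}\pi_kM^{2l}\hat f_k .
\]
Then $F_1\le f_{\tau+2l}$. Since $\sum_k\pi_k\hat f_k=\min(f,1)$, we also have $F_2\le1$ and $\EE_\nu F_2\ge1-\Delta_x(\tau/n)-\tau/l^2$. Consequently
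\[
D_x(\tau+2l)=\EE_\nu(1-f_{\tau+2l})_+\le\Delta_x(\tau/n)+\tau/l^2+\|F_1-F_2\|_{L^2(\nu)}.
\]
By the spectral theorem, $\|M^a-M^{a'}\|\le|a-a'|/l$ for integers $a,a'\ge l$. The last norm is therefore at most $l^{-1}\sum_k\sqrt{\pi_k}\,|k-\tau|$. Finally, by Cauchy--Schwarz,
\[
\Big(\sum_k\sqrt{\pi_k}\,|k-\tau|\Big)^2\le\sum_k\pi_k(k-\tau)^2\big(\tau+(k-\tau)^2\big)\cdot\sum_k\frac1{\tau+(k-\tau)^2}\le5\tau^2\cdot\frac5{\sqrt\tau}. \qedhere
\]
\end{proof}

Fix $\rho<1$ and suppose $0\preceq J\preceq\rho\,\Id$. Take $l=\lceil n^{4/5}\rceil$. The error terms tend to zero for $\tau=O(n\log n)$, and the upper bound in Theorem \ref{thm:worst} shows that only this range is needed. So for fixed $0<\epsilon'<\epsilon<\epsilon''<1$, the discrete mixing time $k_{\mathrm{mix}}$ satisfies
\[
n\,\tmix(\epsilon'')-o(n)\le k_{\mathrm{mix}}(\epsilon)\le n\,\tmix(\epsilon')+o(n).
\]
By Theorem \ref{thm:cutoff}, it follows that $k_{\mathrm{mix}}(\epsilon)=n\,\tmix(\epsilon)+O_{\rho,\epsilon}(n)$, uniformly in $J$ and $h$.

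\end{document}
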